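\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ve}[1]{{\bf #1}}
\newcommand{\Ttot}{T_{\rm tot}}
\newcommand{\pf}{\noindent{\bf Proof.\ }}
\newcommand{\qed}{$\square$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\bf Information flow from invariance: uniqueness of Liang's formula\\
and the impossibility of a pairwise entropy budget}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Liang obtained the information flow between two components of a dynamical system by freezing the source in an entropy balance. We ask whether his formula is forced, and whether it is complete. We work with continuous-time systems, deterministic or diffusive, with smooth densities and bounded sources. We classify all quantities, determined by the present law and the equation of the target, that are additive in that equation, covariant under coordinate changes in each component, blind to spectator variables, and continuous. They form an explicit finite-dimensional space. The source-to-target quantities among them that do not depend on how the remaining variables are described are exactly the multiples of Liang's formula. Neither entropy nor nil causality is assumed. The formula is nevertheless incomplete, and no pairwise formula can repair it: if the target has three or more companions, no covariant, spectator-blind, continuous pairwise flows obeying nil causality add up to the total flow, even when additivity is dropped. For each group of sources the same postulates leave, up to scale, exactly one flow that vanishes when the group splits into conditionally independent parts. These flows close the entropy budget when the noise of the target does not depend on the sources. For a statistically homogeneous Galerkin Navier--Stokes ensemble with a regular density, every pairwise flow between Fourier modes is zero, and the triads carry the whole transfer.
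\end{abstract}

\maketitle

\section{Introduction}

A rate of information flow is meant to say how much of the changing uncertainty of one variable is due to another. Many such rates are in use, transfer entropy \cite{Schreiber} being the best known, and they need not agree \cite{Smirnov}. Liang and Kleeman \cite{LK05} proposed to read the rate off the equations of motion. Liang \cite{Liang16} carried out this program in any dimension. For a system with drift $\ve F$, diffusion matrix $(g_{ij})$ and density $\rho$, he compared the entropy of $x_1$ with its value when $x_2$ is momentarily frozen, and found
\begin{equation}\label{eq:liang}
T_{2\to1}=-\int\rho_{2|1}\,\frac{\partial(F_1\rho_{\backslash2})}{\partial x_1}\,d\ve x
+\frac12\int\rho_{2|1}\,\frac{\partial^2(g_{11}\rho_{\backslash2})}{\partial x_1^2}\,d\ve x .
\end{equation}
Here $\rho_{2|1}$ is the conditional density of $x_2$ given $x_1$, and $\rho_{\backslash2}$ is the density of all variables but $x_2$. This quantity obeys \emph{nil causality}: it vanishes when $x_2$ is absent from the equation for $x_1$. It is also unchanged by transformations of $(x_3,\dots,x_n)$ \cite{Liang18}, and it has recently been extended to Hilbert spaces \cite{HL26}.

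The question behind \cite{Liang16} is whether information flow follows from first principles or has to be chosen. Two parts of it have remained open. First, the derivation of (\ref{eq:liang}) chooses Shannon entropy and a particular way of freezing. Van Leeuwen \cite{vL26} regards the resulting split between self-generated and transferred information as arbitrary, and proposes a different one. Second, the flows into a variable need not add up to the flow from all the others together. Pires, Docquier and Vannitsem \cite{Pires} account for the difference by synergetic terms. This leaves open whether a better pairwise formula would make such terms unnecessary, and, if not, what singles them out.

We answer both questions for continuous-time systems, relative to the postulates of section~\ref{sect:setting}. The postulates mention no entropy and no frozen system. The main ones say that the flow is additive in the equation of the target and does not depend on coordinates. They force (\ref{eq:liang}) up to the unit, stochastic term included, and nil causality comes out as a consequence. A weaker set of requirements rules out every pairwise entropy budget once the target has three companions. One further postulate determines a flow from each group of sources.

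The model for such a statement is \v Cencov's characterization of the Fisher metric \cite{Cencov}. Our Lemma~\ref{lem:forms} extends the kernel argument of Bauer, Bruveris and Michor \cite{BBM} from bilinear forms to multilinear forms in functions and a generator. Lemma~\ref{lem:moments} is a multilinear, conditional relative of the fact that law-invariant linear functionals reduce to the mean \cite{Bellini}. The interaction densities we use are Streitberg's \cite{Streitberg}, and parity examples are a standard test of information decompositions \cite{James,Rauh}. The idea of adding synergetic terms to (\ref{eq:liang}) belongs to \cite{Pires}. To our knowledge the classification, the uniqueness and impossibility theorems, and the result on turbulence are new.

Section~\ref{sect:setting} states the postulates, and section~\ref{sect:natural} finds all rules that obey the four basic ones. Section~\ref{sect:unique} proves uniqueness. Section~\ref{sect:budget} treats the entropy budget, with an application to the Navier--Stokes equations. Section~\ref{sect:summary} is a summary.

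\section{What a flow should satisfy}\label{sect:setting}

\subsection{Systems}

Let the target be $x\in\R^d$, and let the other components be $y=(y_1,\dots,y_m)$, with $y_j\in\R^{d_j}$. Capital letters denote the corresponding random variables, and $[m]=\{1,\dots,m\}$. At the instant considered, the target obeys the It\^o equation $dx=F(x,y)\,dt+\Sigma(x,y)\,dw$. We encode this equation in the generator
\[
L=F\cdot\nabla_x+\tfrac12\,G:\nabla_x^2,\qquad G=\Sigma\Sigma^T .
\]

Call a smooth function of $(x,y)$ \emph{regular} if it and each of its derivatives are bounded on $\R^d\times Q$ for every compact $Q$. The regular functions of $x$ alone form the space $C_b^\infty$. A sequence of regular functions \emph{converges} if it converges pointwise and these bounds are uniform along the sequence. All derivatives then converge locally uniformly.

A \emph{system} is a triple $(\rho,p,L)$. Here $\rho(x)$ is a smooth positive probability density, and $p(y|x)$ is a regular conditional density that vanishes for $y$ outside a compact set independent of $x$. The coefficients $F$ and $G\ge0$ are regular. A \emph{rule} $T$ assigns a real number to each system with a given number $m$ of components, whatever the dimensions $d,d_j\ge1$. Thus a rule sees the present law and the equation of the target, as (\ref{eq:liang}) does.

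For $C\subset[m]$, let $p_C(y_C|x)$ be the conditional density of $Y_C=(Y_j)_{j\in C}$, with $p_\emptyset=1$. After integration by parts, (\ref{eq:liang}) reads
\begin{equation}\label{eq:pair}
T_{j\to x}=\int\rho\;p_{[m]\setminus j}\;Lp_j\;dx\,dy .
\end{equation}
Treating all of $y$ as one source gives the total flow
\begin{equation}\label{eq:tot}
\Ttot=\int\rho\,Lp\;dx\,dy .
\end{equation}
If $G=0$ and $F$ has compact support in $x$, the entropy $H=-\int\rho\log\rho\,dx$ satisfies the Liang--Kleeman balance
\begin{equation}\label{eq:LK}
\frac{dH}{dt}=-E[F\cdot\nabla\log\rho]=E[\nabla_x\cdot F]+\Ttot .
\end{equation}

\subsection{Postulates}

A rule is \emph{natural} if it satisfies the following four postulates.
\begin{itemize}
\item[(P1)] \emph{Superposition.} $T(\rho,p,L+L')=T(\rho,p,L)+T(\rho,p,L')$.
\item[(P2)] \emph{Covariance.} $T$ is unchanged when the system is rewritten in coordinates $\alpha(x)$ and $\beta_j(y_j)$. Here $\alpha$ and the $\beta_j$ are diffeomorphisms, and $\alpha$ is the identity outside a compact set.
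\item[(P3)] \emph{Spectators.} (a) If $y_j=(y_j',y_j'')$ and $L$ does not involve $y_j''$, then $T$ is unchanged when $y_j''$ is integrated out. (b) $T$ is unchanged when we add to the target, before or after $x$, coordinates that are independent of everything else, do not move, and do not enter $L$.
\item[(P4)] \emph{Continuity.} For fixed $\rho$, $T$ is sequentially continuous in $p$, $F$ and $G$, provided the densities $p$ have a common compact support in $y$.
\end{itemize}
Postulate (P1) is what one expects of a term in a balance law, since $dH/dt$ is itself additive in $L$. It separates a flow from a measure of coupling strength such as transfer entropy.

To speak of a flow \emph{from} $y_1,\dots,y_k$, we collect all remaining variables in a last component $z$, so that $m=k+1$. We then add two postulates.
\begin{itemize}
\item[(P5)] \emph{The rest is arbitrary.} $T$ is unchanged when $z$ is replaced by $\gamma(x,z)$, where $\gamma(x,\cdot)$ is a smooth family of diffeomorphisms, equal to the identity for $x$ outside a compact set.
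\item[(P6)] \emph{Irreducibility.} $T=0$ whenever $Y_1,\dots,Y_k$ split into two nonempty groups that are conditionally independent given $X$.
\end{itemize}
Postulate (P6) is void for one source. Postulate (P5) says that the rest of the system may be measured relative to the target. We do not let $\gamma$ involve the sources, since that could put a source into an equation from which it was absent.

By (P1) and (P4), a natural rule extends uniquely to a linear functional of $L$, with $G$ any regular symmetric matrix. Indeed, $L=(L+L_+)-L_+$ with $L_+=(1+|G|^2)\Delta_x$. The operator $L_+$ depends continuously on $L$ and involves no new variables, so the extension satisfies the same postulates. We use it without comment.

\section{The natural rules}\label{sect:natural}

\subsection{Derivation}

Throughout, $A=v\cdot\nabla+\frac12g:\nabla^2$ is an operator whose coefficients depend on $x$ alone. We write
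\[
\Gamma(a,b)=A(ab)-aAb-bAa=g(\nabla a,\nabla b),\qquad \av h=\int\rho h\,dx .
\]
We first study \emph{product generators} $L=f_1(y_1)\cdots f_m(y_m)A$, with smooth $f_j$. Put
\begin{equation}\label{eq:moments}
U_j=f_j(Y_j),\qquad a_C(x)=E\Big[\prod_{j\in C}U_j\,\Big|\,X=x\Big].
\end{equation}
The symbols $\eta_j$ denote noises, independent of each other and of everything else, with a fixed smooth even density supported in $(-\frac14,\frac14)$.

\begin{lem}\label{lem:law}
For a natural rule and a fixed $A$, the value on a product generator depends only on the joint law of $(X,U_1,\dots,U_m)$. If $A$ has first order, (P1) is not needed.
\end{lem}

\pf
Adjoin $\eta_j$ to $y_j$ as a spectator. By (P4), the value is the limit as $\epsilon\to0$ of the value on $\prod_j(f_j(y_j)+\epsilon\eta_j)\,A$. Use $(y_j,u_j)$, with $u_j=f_j(y_j)+\epsilon\eta_j$, as coordinates on the $j$th component. The generator becomes $u_1\cdots u_mA$, so the $y_j$ are now spectators. Integrating them out leaves the variables $X$ and $U_j+\epsilon\eta_j$, whose law is determined by that of $(X,U)$. \qed

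Denote this value by $\Lambda(U_1,\dots,U_m;A)$. For a natural rule it is linear in each argument.

\begin{lem}\label{lem:moments}
For a natural rule and each $\rho$ there are unique forms $\Psi_\pi$, indexed by the partitions $\pi$ of $[m]$, multilinear and sequentially continuous in $A$ and in $|\pi|$ functions from $C_b^\infty$, such that
\begin{equation}\label{eq:exp}
\Lambda(U_1,\dots,U_m;A)=\sum_\pi\Psi_\pi\big((a_C)_{C\in\pi};A\big).
\end{equation}
\end{lem}

\pf
\emph{Step 1: finitely many values.} A \emph{label} is a random variable $\omega$ with finitely many integer values, whose conditional probabilities given $x$ lie in $C_b^\infty$. Any function of $\omega$ is a smooth function of $Y_j=\omega+\eta_j$. Hence $\Lambda$ is defined and multilinear on functions of a label.

Say that $(U_1,\dots,U_m)$ has \emph{pattern} $\pi$ if $U_j$ is the indicator of an event $E_C$ for $j\in C\in\pi$, where the $E_C$ are disjoint events determined by a label. By Lemma~\ref{lem:law}, $\Lambda$ then depends only on $A$ and on the functions $w_C=P(E_C|x)$. These range over the simplex $w_C\ge0$, $\sum w_C\le1$. The moment $a_D$ equals $w_C$ if $D\subset C$, and is zero if $D$ meets two blocks. So only $\pi$ and its refinements contribute to the right side of (\ref{eq:exp}).

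We construct the forms from the finest partition upward. Suppose $\Psi_\sigma$ is known for all $\sigma$ strictly finer than $\pi$, and that (\ref{eq:exp}) holds on those patterns. Let $R$ be $\Lambda$ minus the terms of (\ref{eq:exp}) belonging to these $\sigma$. Then $R$ is multilinear in the $U_j$ and vanishes on patterns strictly finer than $\pi$.

Take a tuple of pattern $\pi$, split one event as $E_C=E'\sqcup E''$, and expand. Any term in which the indices of $C$ use both $E'$ and $E''$ has a strictly finer pattern. Hence $R$, as a function $R(w)$ on the simplex, is additive in each $w_C$. Extend it to nonnegative functions by $n^{|\pi|}R(w/n)$ with $n$ large, and to $C_b^\infty$ by writing $a=(a+c)-c$ with $c$ constant. The extension is continuous by (P4), and therefore multilinear. It is the only possible choice of $\Psi_\pi$.

Thus (\ref{eq:exp}) holds on all patterns. By multilinearity it holds for all functions of a label.

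\emph{Step 2: the general case.} Let $p$ be supported in $|y|_\infty\le M$. By Lemma~\ref{lem:law} we may assume that each $f_j$ is supported in $|y_j|_\infty\le M+1$. Choose smooth probability densities $q_\epsilon$ on $\R$, positive exactly on $(-2M-2,2M+2)$, that tend weakly to the point mass at $0$.

Convolving $p$ with $q_\epsilon$ in each coordinate of $y$ gives densities that converge to $p$. For fixed $\epsilon$, this convolution is the limit of the densities obtained by first rounding $Y$ to a fine grid in the cube $|y|_\infty\le M$. Both sides of (\ref{eq:exp}) are continuous in $p$. We may therefore assume that
\[
Y_j=c_j(\omega)+\xi_j,\qquad |c_j|_\infty\le M,
\]
where $\omega$ is a label, and the coordinates of the $\xi_j$ have density $q_\epsilon$ and are independent of each other and of $(X,\omega)$.

Adjoin the spectator $\omega+\eta_j$ to $Y_j$. Let $\theta_j$ be obtained by applying the distribution function of $q_\epsilon$ to each coordinate of $\xi_j$. Then $\theta_j$ is uniform on the unit cube, and $\omega$ and $\theta_j$ are smooth functions of the enlarged $j$th component. Moreover
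\[
U_j=\sum_i1_{\{\omega=i\}}\,e_{ji}(\theta_j).
\]
Each $e_{ji}$ is smooth with compact support in the open cube, since it vanishes where $|\xi_j|_\infty>2M+1$. Its Fourier series converges with all derivatives. By continuity and multilinearity, it suffices to treat $U_j=1_{\{\omega=i_j\}}t_j(\theta_j)$, where $t_j$ is either $1$ or a nonconstant sine or cosine.

If every $t_j=1$, Step 1 applies. If $t_j$ is nonconstant, then $t_j(\theta_j)$ has a symmetric law and is independent of all the other factors and of $X$. Changing the sign of $U_j$ preserves the joint law, so $\Lambda=0$ by Lemma~\ref{lem:law}. The right side of (\ref{eq:exp}) also vanishes, because $a_C=0$ whenever $j\in C$. \qed

It remains to find the $\Psi_\pi$. An \emph{elementary form} in $(a_1,\dots,a_r;A)$ is a product
\begin{equation}\label{eq:elem}
\Big\langle D\prod_{i\in I_0}a_i\Big\rangle\prod_{l\ge1}\Big\langle\prod_{i\in I_l}a_i\Big\rangle,
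\qquad D=Aa_i\quad\hbox{or}\quad D=\Gamma(a_i,a_{i'}),
\end{equation}
in which each of $a_1,\dots,a_r$ occurs exactly once. For $r=1$ there is only $\av{Aa}$. For $r=2$ there are five:
\begin{equation}\label{eq:five}
\av{bAa},\quad\av{aAb},\quad\av b\av{Aa},\quad\av a\av{Ab},\quad\av{\Gamma(a,b)} .
\end{equation}

\begin{lem}\label{lem:forms}
For every $\rho$ the elementary forms are linearly independent, even on compactly supported arguments. If $d>r$, they span the sequentially continuous multilinear forms $\Psi(a_1,\dots,a_r;A)$ that are invariant under compactly supported diffeomorphisms preserving $\rho$.
\end{lem}

\pf
By continuity we may take all arguments compactly supported. The map
\[
(x^1,\dots,x^d)\mapsto\Big(\int_0^{x^1}\rho(t,x^2,\dots,x^d)\,dt,\ x^2,\dots,x^d\Big)
\]
is a diffeomorphism onto a connected open set $\Omega$, and it takes $\rho\,dx$ to Lebesgue measure. We work in $\Omega$.

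Give $A$ the index $0$. The averaging brackets of an elementary form then define a partition $P$ of $\{0,\dots,r\}$. To test \emph{at} $P$ means to choose balls $V_C$, $C\in P$, with disjoint closures in $\Omega$, and to support the $i$th argument in $V_C$ when $i\in C$. Let $C_0$ be the block containing $0$.

\emph{Independence.} Restrict a vanishing combination to first-order $A$, which removes the terms with $\Gamma$. Test at a finest partition occurring among the other terms; only the terms with that partition survive. Within $V_{C_0}$, take $a_i=x^1$ and the other functions equal to $1$ on the support of $A$. This isolates the coefficient of $Aa_i$, which must vanish. The terms with $\Gamma$ are then treated in the same way, with $a_i=a_{i'}=x^1$.

\emph{Spanning.} First restrict $\Psi$ to vector fields $A=v\cdot\nabla$. If this restriction is a combination of elementary forms, subtract the same combination from $\Psi$. What remains depends on $A$ only through the tensor field $g$. It therefore suffices to treat invariant forms $\Psi(a_1,\dots,a_r;\tau)$, where $\tau$ is a symmetric contravariant tensor field of degree $s=1$ or $2$.

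By the Schwartz kernel theorem, $\Psi$ is a distribution on $\Omega^{r+1}$. Let $\Delta_P$ be the set of points whose coordinates coincide exactly according to $P$. It is connected, since $d\ge2$. List the partitions with finer ones first, and suppose that the support of $\Psi$ misses every stratum listed before $\Delta_P$. We will subtract elementary forms with partition $P$ so that the support misses $\Delta_P$ too. These forms are supported in $\overline{\Delta_P}$, so they do not affect earlier strata. Induction then finishes the proof.

Test at $P$. On the corresponding product of balls the kernel is supported on $\Delta_P$. By the structure theorem for distributions supported on a subspace \cite[Theorem 2.3.5]{Hormander}, there is a unique finite expansion
\[
\Psi=\sum_\mu u_\mu\Big(\tau(x_{C_0})\prod_{C\in P}\ \prod_{i\in C\setminus0}\partial^{\mu_i}a_i(x_C)\Big).
\]
Here the $u_\mu$ are tensor-valued distributions on $\prod_CV_C$, and $\mu_i=0$ for one chosen index in each block other than $C_0$.

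Polynomial divergence-free fields prescribed separately on the balls extend to a compactly supported divergence-free field on $\Omega$. To see this, write each associated closed $(d-1)$-form as an exact form and cut off its primitive. So $\Psi$ is infinitesimally invariant under such fields on each ball separately.

Constant fields show that the $u_\mu$ are constants. By uniqueness and connectedness, they are the same along all of $\Delta_P$. Trace-free linear fields show that the symbol
\[
\sum_\mu u_\mu(w^{\otimes s})\prod_i\xi_i^{\mu_i}
\]
is invariant under $SL_d$ acting separately on the variables of each block. Here $w$ is a vector belonging to $C_0$, and the $\xi_i$ are covectors. By the first fundamental theorem of invariant theory \cite{Weyl}, the invariants of $SL_d$ are generated by pairings and by determinants of $d$ vectors or $d$ covectors. Since $d>r$, there are no determinants. Hence the symbol is a homogeneous polynomial of degree $s$ in the pairings $\xi_i(w)$, $i\in C_0\setminus0$.

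The monomials $\xi_i(w)$ and $\xi_i(w)\xi_{i'}(w)$, $i\ne i'$, are the symbols of elementary forms. We subtract these. There remain, for $s=2$, terms $c_i\,\xi_i(w)^2$, which correspond to $c_i\,g:\nabla^2a_i$. Apply invariance under the field $\frac12(x^2)^2\partial_1$ on $V_{C_0}$. The transport terms integrate to zero, and we obtain
\[
\int g^{22}\sum_ic_i\,\partial_1a_i\prod_{l\in C_0\setminus\{0,i\}}a_l\;dx=0
\]
for all test functions. Hence every $c_i=0$, and the support now misses $\Delta_P$. \qed

\begin{thm}[Classification]\label{thm:class}
A natural rule is determined by its values on product generators. These values are
\begin{equation}\label{eq:class}
T=\sum_\pi\sum_{\cal E}c_{\pi,\cal E}\;{\cal E}\big((a_C)_{C\in\pi};A\big),
\end{equation}
where $\pi$ runs over the partitions of $[m]$, and $\cal E$ over the elementary forms in $|\pi|$ functions. The constants are unique, and do not depend on the system or its dimensions. Every choice of constants defines a natural rule.
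\end{thm}

\noindent Remark: The natural rules thus form a space of dimension $1$ for $m=1$, spanned by $\Ttot$, and of dimension $6$ for $m=2$.

\pf
Any generator is the limit of its cutoffs in $y$. A generator with compact support in $y$ is a limit of sums of product generators: expand it in a Fourier series on a large box, and multiply by a product cutoff. This proves the first assertion.

By (P2) and the uniqueness in Lemma~\ref{lem:moments}, each $\Psi_\pi$ is invariant under compactly supported diffeomorphisms preserving $\rho$. So Lemma~\ref{lem:forms} gives (\ref{eq:class}) when $d>m$. Given any two target densities $\rho$ and $\rho'$, apply this to the product of $\rho$, $\rho'$ and an $m$-dimensional Gaussian. By (P3b), the resulting constants serve for both $\rho$ and $\rho'$. They are unique by Lemmas~\ref{lem:moments} and~\ref{lem:forms}.

Conversely, in an elementary form replace $a_C$ by $p_C$ and $A$ by $L$. Average the brackets that do not contain $L$ over their own copies of $x$, multiply all factors, and integrate over $y$. This defines a rule with the required values on product generators. Postulates (P1)--(P3) follow by changing variables and by Fubini's theorem, and (P4) follows by dominated convergence. \qed

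\subsection{Properties}

\begin{corollary}
Every natural rule vanishes when $X$ and $Y$ are independent, however strongly $L$ depends on $y$.
\end{corollary}

\pf
All the $a_C$ are then constant, and every elementary form differentiates at least one of them. \qed

So the failure of (\ref{eq:liang}) to detect every coupling in every state is shared by all natural rules. The next corollary shows that Shannon entropy, and the split in (\ref{eq:LK}), need not be assumed.

\begin{corollary}\label{cor:entropy}
Let $m=1$. Consider deterministic systems in which $F$ has compact support in $x$. Let $S(\rho)$ be a functional with a smooth first variation $S'(\rho)$, so that $dS/dt=E[F\cdot\nabla S'(\rho)]$. Suppose that always
\[
\frac{dS}{dt}=E[s_F(X,Y)]+T,
\]
where $T$ is natural and the continuous function $s_F$, bounded for bounded $y$, depends on $F$ alone. Then $T=c\,\Ttot$, and $S'(\rho)=-c\log\rho+V$ up to an additive constant, with $V(x)$ independent of $\rho$.
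\end{corollary}

\pf
Theorem~\ref{thm:class} gives $T=c\,\Ttot$. Put $R=S'(\rho)+c\log\rho$ and $\Phi=F\cdot\nabla R+c\nabla_x\cdot F-s_F$. By (\ref{eq:LK}), $E\Phi=0$ for every $p$. Take $y$ scalar and $F=y\,v(x)$. Let $p$ concentrate at $y=1$ and $y=0$, with weights $w(x)$ and $1-w(x)$. Since $w$ is arbitrary, $\Phi(x,1)=\Phi(x,0)$. Thus $v\cdot\nabla R=s_F(x,1)-s_F(x,0)-c\nabla\cdot v$, which does not depend on $\rho$. \qed

\section{The flow from a source or a group of sources}\label{sect:unique}

\subsection{Derivation}

For a nonempty set $B\subset[m]$, define the conditional interaction density \cite{Streitberg}
\begin{equation}\label{eq:kappa}
\kappa_B=\sum_\sigma(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{C\in\sigma}p_C ,
\qquad\hbox{equivalently}\qquad
p_B=\sum_\sigma\prod_{C\in\sigma}\kappa_C .
\end{equation}
Both sums run over the partitions of $B$. For example, $\kappa_j=p_j$ and $\kappa_{12}=p_{12}-p_1p_2$. The integral of $\prod_{j\in B}f_j$ against $\kappa_B$ is the conditional joint cumulant of the $U_j$, $j\in B$. Consequently $\kappa_B=0$ if $Y_B$ splits into two conditionally independent groups, and $\int\kappa_B\,dy_j=0$ if $j\in B$ and $|B|\ge2$. Set
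\begin{equation}\label{eq:TB}
T_{B\to x}=\int\rho\;p_{[m]\setminus B}\;L\kappa_B\;dx\,dy .
\end{equation}
For $B=\{j\}$ this is Liang's formula (\ref{eq:pair}).

\begin{thm}[Uniqueness]\label{thm:unique}
Let the components be $y_1,\dots,y_k,z$, and let $B=[k]$. A natural rule satisfies (P5) and (P6) if and only if it is a constant multiple of $T_{B\to x}$. In particular, for one source, (P1)--(P5) hold exactly for the multiples of Liang's formula.
\end{thm}

\pf
The rule (\ref{eq:TB}) is natural, by the last paragraph of the proof of Theorem~\ref{thm:class} and the product rule for $L$. It involves $z$ only through the averages of $F$ and $G$ against $p(z|x)$ at fixed $(x,y_B)$, which gives (P5). The properties of $\kappa_B$ give (P6).

For the converse, put $m=k+1$. Let $K_C(x)$ be the conditional joint cumulant of $(U_j)_{j\in C}$. Substitute $a_C=\sum_\sigma\prod_{D\in\sigma}K_D$ in (\ref{eq:class}), and use the product rules for $A$ and $\Gamma$. This gives
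\begin{equation}\label{eq:cum}
T=\sum_\pi\Theta_\pi\big((K_C)_{C\in\pi};A\big),
\end{equation}
where each $\Theta_\pi$ is again a fixed combination of elementary forms.

The $K_C\in C_b^\infty$ can be prescribed freely. Given them, compute the moments $a_C$. For small $t>0$, let signs $\epsilon_j=\pm1$ have the conditional law
\[
P(\epsilon|x)=2^{-m}\Big(1+\sum_{C\ne\emptyset}t^{|C|}a_C(x)\prod_{j\in C}\epsilon_j\Big).
\]
Take $Y_j=(\epsilon_j+\eta_j)/t$ and $f_j(y_j)=y_j$, with $Z=Y_m$. This system has the prescribed moments. Suppose $[k]$ is split into two groups, and $K_C=0$ for all $C\subset[k]$ meeting both. Then the moments factor, so the two groups of signs, and hence of sources, are conditionally independent.

Let $k\ge2$, and let $\pi\ne\{[k],\{m\}\}$. Set $K_C=0$ for $C\notin\pi$, so that only $\Theta_\pi$ survives in (\ref{eq:cum}). If $\pi$ has a block $C\subset[k]$, it is a proper subset, and $C$ is conditionally independent of $[k]\setminus C$. Otherwise $\pi=\{[m]\}$, and any split of $[k]$ is conditionally independent. In both cases (P6) gives $\Theta_\pi=0$.

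Write $a=K_{[k]}$, $b=K_{\{m\}}$ and $\lambda=K_{[m]}$. By (\ref{eq:five}), for every $k\ge1$ we now have
\[
T=c_0\av{A\lambda}+c_1\av{bAa}+c_2\av{aAb}+c_3\av b\av{Aa}+c_4\av a\av{Ab}+c_5\av{\Gamma(a,b)} .
\]
Denote this by $\Theta(a,b,\lambda;A)$. Apply (P5) to $z'=h(x)z$, where $h>0$ and $h-1\in C_c^\infty$. The generator $y_1\cdots y_kz\,hA$ becomes $y_1\cdots y_kz'A$, while $b$ and $\lambda$ are multiplied by $h$. Hence
\[
\Theta(a,hb,h\lambda;A)=\Theta(a,b,\lambda;hA).
\]
Both sides are linear in $h$, so the identity holds for all $h\in C_c^\infty$. The choice $a=b=0$, $\lambda=1$ gives $c_0\av{Ah}=0$, so $c_0=0$. The choice $b=1$ then gives
\[
c_2\av{aAh}+c_3\av h\av{Aa}+c_4\av a\av{Ah}+c_5\av{\Gamma(a,h)}=c_3\av{hAa}.
\]
By Lemma~\ref{lem:forms}, $c_2=c_3=c_4=c_5=0$. Thus $T=c_1\av{bAa}=c_1T_{B\to x}$ on product generators, and therefore on all generators. \qed

\subsection{Properties}

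\begin{thm}[Nil causality]\label{thm:nil}
If $L$ is a sum of terms, each of which omits at least one $y_j$ with $j\in B$, then $T_{B\to x}=0$.
\end{thm}

\pf
In a term that omits $y_j$, integrate over $y_j$ first. The integral $\int\kappa_B\,dy_j$ equals $0$ or $1$, and is annihilated by derivatives in $x$. \qed

Thus nil causality follows from the postulates. In its group form, it says that a group sends a flow only if all its members meet in one term of the target's equation.

None of (P1)--(P5) can be omitted when $k=1$. Write $T=T_{1\to x}$, and let $\bar p_1$ be the unconditional density of $Y_1$. Each rule below satisfies all five postulates except the one named, and is not a multiple of $T$:
\begin{itemize}
\item (P1): the absolute value $|T|$;
\item (P2): the drift term of $T$ alone;
\item (P3): the product of $T$ and $\int\rho\sqrt{p_1\bar p_1}\,dx\,dy_1$;
\item (P4): a discontinuous additive function of $T$;
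\item (P5): formula (\ref{eq:pair}) with $p(z|x)$ replaced by the unconditional density of $Z$.
\end{itemize}
The last example obeys nil causality, so that property cannot replace (P5).

\section{The entropy budget}\label{sect:budget}

\subsection{No pairwise budget exists}

One might hope to give up (P5), or even (P1), and obtain pairwise flows that add up to $\Ttot$. A pairwise flow from $y_j$ is a rule with two components, namely $y_j$ and the rest $z=(y_i)_{i\ne j}$. For such a rule, (P2) includes the invariance under transformations of the rest that Liang proved for his formula \cite{Liang18}.

\begin{thm}[Impossibility]\label{thm:nogo}
Let $m\ge3$. There are no two-component rules $T_1,\dots,T_m$ that satisfy (P2)--(P4), vanish when $L$ does not involve their first component, and obey
\[
\sum_{j=1}^mT_j\big(y_j;(y_i)_{i\ne j}\big)=\Ttot
\]
for all deterministic systems with $m$ scalar components besides the target.
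\end{thm}

\pf
Choose $a\in C_b^\infty$ with $|a|\le1$, and a vector field $v$ with $\av{v\cdot\nabla a}=1$. Let $f$ be smooth and equal to $\pm1$ within distance $\frac14$ of $\pm1$. For $S\subset[m]$ with $|S|\ge2$, consider the system
\[
P(\epsilon|x)=2^{-m}\Big(1+a(x)\prod_{i\in S}\epsilon_i\Big),\qquad
Y_i=\epsilon_i+\eta_i,\qquad
L=\prod_{i\in S}f(y_i)\;v\cdot\nabla ,
\]
with $\epsilon_i=\pm1$. Its total flow is $\av{v\cdot\nabla a}=1$. For $j\notin S$, nil causality gives $T_j=0$.

For $j\in S$, $L$ is a product generator for the two components $y_j$ and $z$. The two factors are the signs $\epsilon_j$ and $\prod_{i\in S\setminus j}\epsilon_i$. Given $x$, they take the values $(s,s')$ with probability $\frac14(1+a(x)ss')$, whatever $S$ is. By Lemma~\ref{lem:law}, which does not need (P1) here, $T_j$ equals a number $t_j$ independent of $S$. Hence
\[
t_1+t_2=t_1+t_3=t_2+t_3=1,\qquad t_1+t_2+t_3=1 ,
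\]
which is impossible. \qed

\noindent Remark: The proof applies equally to any nonzero multiple of $\Ttot$, and by Theorem~\ref{thm:class} these are the only nonzero natural totals. The bound $m\ge3$ is sharp. For $m=2$, add half of $\Ttot-T_{1\to x}-T_{2\to x}$ to each of Liang's two flows. The resulting rules are natural, obey nil causality and add up to $\Ttot$, although they violate (P5).

\subsection{Closing the budget}

The flows of Theorem~\ref{thm:unique} were determined one group at a time, with no balance law imposed. They nevertheless supply what is missing.

\begin{thm}\label{thm:budget}
For every system,
\begin{equation}\label{eq:budget}
\Ttot=\sum_{B\ne\emptyset}T_{B\to x}
+\sum_{\{B,C\}}\int\rho\;p_{[m]\setminus(B\cup C)}\;G(\nabla_x\kappa_B,\nabla_x\kappa_C)\,dx\,dy ,
\end{equation}
where the second sum runs over unordered pairs of disjoint nonempty sets. That sum vanishes if $G$ is a sum of terms each involving $x$ and at most one $y_j$. In particular it vanishes for deterministic systems, and for noise that does not depend on the sources.
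\end{thm}

\pf
Apply $L$ to $p=\sum_\pi\prod_{B\in\pi}\kappa_B$. By the product rule, $L$ acts on one factor $\kappa_B$, or $G$ pairs the gradients of two factors $\kappa_B$ and $\kappa_C$. By (\ref{eq:kappa}), summing over the partitions of the remaining indices gives their joint conditional density. This proves (\ref{eq:budget}). A term of $G$ involving at most one source omits some $y_j$ with $j\in B\cup C$. Integration over that $y_j$ gives zero, as in Theorem~\ref{thm:nil}. \qed

Liang's flows are therefore the first-order terms of a cumulant expansion of the total flow. If the noise does not depend on the sources and the drift has degree $r$ in them, Theorem~\ref{thm:nil} shows that the expansion stops at groups of size $r$.

\subsection{Application: homogeneous turbulence}

The terms beyond first order can be the entire flow. Consider a Galerkin truncation of the incompressible Navier--Stokes equations on the torus of dimension $D=2$ or $3$, with zero mean velocity:
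\[
du_{\ve k}=\Big(-\nu|\ve k|^2u_{\ve k}+\sum_{\{\ve l,\ve n\}:\ \ve l+\ve n=\ve k}N_{\ve l\ve n}\Big)dt+\sigma_{\ve k}\,dw_{\ve k}.
\]
For $\ve l\ne\ve n$,
\[
N_{\ve l\ve n}=-iP_{\ve k}\big[(u_{\ve l}\cdot\ve n)u_{\ve n}+(u_{\ve n}\cdot\ve l)u_{\ve l}\big],
\]
where $P_{\ve k}$ projects orthogonally to $\ve k$. Collinear triads, including $\ve l=\ve n$, contribute nothing, because $u_{\ve l}\cdot\ve l=0$. We omit them.

Since $u_{-\ve k}=\bar u_{\ve k}$, each pair $\pm\ve k$ is one component, of real dimension $2(D-1)$. The ensemble is \emph{homogeneous} if its law is invariant under the translations $u_{\ve l}\mapsto e^{i\ve l\cdot\ve a}u_{\ve l}$. The sources are now unbounded. We define the flows by the same integrals (\ref{eq:TB}), integrating over the sources first.

\begin{thm}\label{thm:NS}
Suppose the ensemble is homogeneous and has a density in the Schwartz class, and suppose the marginal density $\rho_{\ve k}$ of the target mode is positive. Then Liang's flow from every other mode to $u_{\ve k}$ is zero. The only group flows that can be nonzero are those of the triads $\ve l+\ve n=\ve k$, and
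\begin{equation}\label{eq:triad}
T_{\{\ve l,\ve n\}\to\ve k}=-E\big[N_{\ve l\ve n}\cdot\nabla\log\rho_{\ve k}\big],
\end{equation}
with the real Euclidean product. If the law is also stationary and $\sigma_{\ve k}=0$, then
\begin{equation}\label{eq:NSsum}
\sum_{\{\ve l,\ve n\}}T_{\{\ve l,\ve n\}\to\ve k}=2(D-1)\,\nu|\ve k|^2 .
\end{equation}
\end{thm}

\pf
If $\ve l$ is not parallel to $\ve k$, choose $\ve a$ with $\ve k\cdot\ve a=0$ and $\ve l\cdot\ve a=\pi$. This translation fixes $u_{\ve k}$ and reverses $u_{\ve l}$. Hence $E[u_{\ve l}|u_{\ve k}]=0$.

By the argument of Theorem~\ref{thm:nil}, viscosity and noise contribute to no flow, and groups of three or more modes send none. Each $N_{\ve l\ve n}\cdot\nabla$ is a sum of product generators $f(u_{\ve l})f'(u_{\ve n})\,v\cdot\nabla$, with $f,f'$ real linear and $v$ constant. The three modes involved are distinct components. Such a term contributes
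\[
\big\langle E[f'|u_{\ve k}]\;v\cdot\nabla E[f|u_{\ve k}]\big\rangle=0
\]
to the flow from $u_{\ve l}$, and likewise nothing to the flow from $u_{\ve n}$. It contributes $\av{v\cdot\nabla E[ff'|u_{\ve k}]}$ to the flow from the pair. Since $\ve l$ and $\ve n$ are linearly independent, a pair of components occurs in at most one triad with sum $\ve k$. So the flow from the pair is $\av{\nabla\cdot b_{\ve l\ve n}}$, where $b_{\ve l\ve n}=E[N_{\ve l\ve n}|u_{\ve k}]$.

Write $\rho=\rho_{\ve k}$. Taylor's formula and $\rho>0$ give $|\nabla\rho|^2\le C\rho\,M$, where $M(u)$ is the supremum of $\rho+|\nabla^2\rho|$ over the unit ball about $u$. Hence $\int|\nabla\rho|^2/\rho<\infty$. Also $\rho b_{\ve l\ve n}$ is a Schwartz function and $\av{|b_{\ve l\ve n}|^2}<\infty$. Integration by parts is therefore justified, and gives (\ref{eq:triad}).

In the stationary unforced case, the Schwartz field $J=\rho\,(-\nu|\ve k|^2u+\sum b_{\ve l\ve n})$ is divergence-free. So $\int J\cdot\nabla\log(\rho+\epsilon)\,du=0$. Let $\epsilon\to0$ by dominated convergence, and use $\int u\cdot\nabla\rho\,du=-2(D-1)$. This gives (\ref{eq:NSsum}). \qed

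Under these assumptions, with $\nu>0$, the graph of pairwise flows is empty, although every unforced mode in a stationary state receives a positive total flow. If $\rho_{\ve k}$ is a centered Gaussian with variance $\vartheta$ in each real coordinate, (\ref{eq:triad}) becomes $E[N_{\ve l\ve n}\cdot u_{\ve k}]/\vartheta$. This is the energy that the triad delivers per unit time, divided by the temperature of the mode.

\section{Summary}\label{sect:summary}

For continuous-time systems with smooth densities and bounded sources, the rules that are additive in the generator, covariant, blind to spectators and continuous are exactly the finite combinations (\ref{eq:class}). If the description of the remaining variables is also irrelevant, the flow from one source is a multiple of Liang's formula. If in addition a group sends no flow of its own when it splits into conditionally independent parts, the flow from a group $B$ is a multiple of
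\[
T_{B\to x}=\int\rho\;p_{[m]\setminus B}\;L\kappa_B\;dx\,dy .
\]
These flows add up to the total when the noise does not depend on the sources, and (\ref{eq:budget}) gives the correction otherwise. Once the target has three companions, pairwise flows satisfying (P2)--(P4) and nil causality cannot add up to the total. In homogeneous Galerkin turbulence with a regular density, Liang's pairwise flows account for none of it.

The uniqueness is relative to the stated postulates. It does not concern quantities that depend on the history of the system, and the discrete-time mappings of \cite{Liang16} are not treated. The regularity of the density in Theorem~\ref{thm:NS} is an assumption.

\end{document}
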